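# A Sharp Threshold for the Size of Pattern Search Memories

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pattern search memory units form a complete memory for every choice of their decay rate $\alpha$, gain $\beta$, and selectivity $\gamma$. This paper shows that the number of units needed has a sharp threshold in $\kappa=4\gamma^{-1}\log(1/\alpha)$. The task is to approximate the $k$-step delay for all time and all inputs with values in $[0,1]$, to a fixed positive tolerance below $1/2$, using templates with entries in $[-1,1]$ and an arbitrary memoryless stage. If $\kappa\ge1$, three units suffice. If $\kappa=1-\epsilon<1$ is fixed, the least number of units is $\exp(\Theta(\epsilon^3k))$ for large $k$. If $\epsilon\to0$ and $k\to\infty$ with $\epsilon^3k/\log^2k\to\infty$, it is $\exp((1/24+o(1))\epsilon^3k)$. The lower bounds allow templates of any length and exact arithmetic. In contrast, two units with sufficiently long templates suffice for every $\kappa$ when the time horizon is finite or the input is windowed. Removing these restrictions from the complete memory theorems can therefore have an exponential cost.**

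***Index Terms*—Approximation theory, complete memory, discrete-time systems, lower bounds, neural networks, template matching, threshold phenomena.**

## I. Introduction

A common way to model a nonlinear dynamic system is to pass the input through a bank of memory units and apply a static map to their outputs. Stiles, Sandberg, and Ghosh [1] showed that such two-stage networks are universal approximators whenever the units are drawn from a *complete memory*. This is a family of continuous, uniformly bounded, causal, shift-compatible maps that distinguishes any two input histories. Their Theorem 1 gives approximation over a finite horizon. Their Corollary 3 gives approximation for all time, for targets with approximately finite memory, after a sliding window has erased the remote past.

One of the two nonlinear examples in [1] is the *pattern search memory* (PSM). A PSM unit compares the recent input with a template and retains its best match, discounted by age. These units are intended for problems in which a pattern must be remembered for a long time. As noted in [1], they form a complete memory even if the decay rate $\alpha$, gain $\beta$, and selectivity $\gamma$ are fixed arbitrarily and only the templates vary.

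In this paper *we ask how many PSM units are needed when neither a finite horizon nor a window is available.* The target is the delay $x(t)\mapsto x(t-k)$, on inputs with values in $[0,1]$, and the tolerance is fixed in $(0,1/2)$. The answer is governed by

$$\kappa=\frac{4\log(1/\alpha)}{\gamma}. \tag{1}$$

For $\kappa\ge1$, at most three units are needed. For every fixed $\kappa<1$, the number is exponential in $k$. Thus the expensive units are those that forget slowly. We determine the exponent up to absolute constant factors for each fixed $\kappa<1$. We also show that it behaves as $(1-\kappa)^3/24$ near the threshold.

Section II reviews earlier work. Section III states the results, and Section IV gives examples. Section V discusses their scope. The longer proofs are in the Appendix.

## II. The Size of Two-Stage Networks

Universality of two-stage networks with linear memories was established by Boyd and Chua [2] and by Sandberg [3]. The complete memory theorems of [1] also cover nonlinear units. They do not bound the number of units, and the complexity of the two stages is raised in [1] as a subject for further work. PSM units are due to Stiles and Ghosh [4], whose definition and completeness result we take from the account in [1]. We know of no earlier lower bound on the size of a PSM bank beyond dimension counting.

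In several related settings, dimension counting gives the correct order. Sontag [5] proved that $2r+1$ generic experiments distinguish all distinguishable values of an $r$-dimensional parameter when the response is analytic. He also showed that no finite bound need exist for responses that are merely smooth.

The closest work concerns *max filters*, which return the largest correlation of a template with the images of a signal under a group. Cahill, Iverson, Mixon, and Packer [6, Corollary 13] proved that $2d$ generic templates separate the orbits of any finite subgroup of $O(d)$. A PSM unit resembles a max filter over time shifts. For fixed $\kappa$, a unit of length $k+1$ depends on only $O(k)$ inputs, so one might expect $O(k)$ units to suffice. However, shifting a sliding segment does not preserve its norm. We show that this difference makes the required number exponential when $\kappa<1$.

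Lower bounds for copying in recurrent models commonly count the bits in the state [7]. The bounds here hold with exact real outputs.

Several of our tools come from elsewhere. The pigeonhole argument over pairs of best matches in Lemma 1 is adapted from [6, Lemma 20]. Covering by random templates, with a change of measure, is the method of rate–distortion theory [8]. The sampling of a mixed strategy in the proof of Theorem 4 is due to Althöfer [9] and to Lipton and Young [10].

## III. Pattern Search Memory Theorems

Let $X$ be the set of maps from the nonnegative integers $Z_+$ to $[0,1]$, and put $x(t)=0$ for $t<0$. Logarithms are natural.

A PSM unit $p$ has a length $n$, a template $v\in[-1,1]^n$, and parameters $0<\alpha<1$ and $\beta,\gamma>0$. With template entries indexed by lag, its output is

$$(p\circ x)(t)=\max\Big\{\alpha(p\circ x)(t-1),\ \beta\exp\Big(-\gamma\sum_{i=0}^{n-1}(v_i-x(t-i))^2\Big)\Big\},$$

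starting from $(p\circ x)(-1)=\beta\exp(-\gamma\|v\|^2)$. This is the unit of [1, Section IV-B]. We call the number $\kappa$ in (1) its *slope*.

It is convenient to center the variables. The *history* of $x$ at time $t$ is the sequence $u_i=2x(t-i)-1$, $i\ge0$. Histories are exactly the elements of $U=[-1,1]^{Z_+}$ that are eventually $-1$. From now on a template means the vector $c\in[-3,1]^n$ with $c_i=2v_i-1$. For $u\in U$ define

$$F_j(c,u)=\kappa j+\sum_{i=0}^{n-1}(c_i-u_{j+i})^2,\qquad \Phi(c,u)=\min_{j\ge0}F_j(c,u). \tag{2}$$

Unrolling the recursion gives

$$(p\circ x)(t)=\beta\exp\big(-\gamma\,\Phi(c,u)/4\big). \tag{3}$$

Knowing the output is therefore the same as knowing $\Phi$.

A minimizing $j$ in (2) is a *best shift*. Since $F_0\le16n$, every best shift is at most $16n/\kappa$. A shift $j$ *covers* lag $k$ if $j\le k<j+n$. We write $A_j=\sum_{i<n}u_{j+i}^2$, so that

$$A_{j+d}-A_j=\sum_{i<d}u_{j+n+i}^2-\sum_{i<d}u_{j+i}^2\ \ge\ -d. \tag{4}$$

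*Definition 1:* Units $p_1,\dots,p_M$ *recall lag $k$ with tolerance $\delta$* if there is a function $g$ such that

$$\big|g\big((p_1\circ x)(t),\dots,(p_M\circ x)(t)\big)-x(t-k)\big|\le\delta \tag{5}$$

for all $x\in X$ and $t\in Z_+$. Let $M_\kappa(k,\delta)$ be the least such $M$ when all units have the same prescribed $\alpha,\beta,\gamma$, and their lengths and templates are unrestricted. By (3), it depends on these three parameters only through $\kappa$.

Our lower bounds hold for arbitrary $g$. Our upper bounds produce a continuous $g$ on a compact set, so any universal feedforward network can replace it with arbitrarily small additional error.

The first theorem identifies the cases in which very few units are needed.

*Theorem 1:* Let $k\in Z_+$.

a) If $\kappa>1$, then $M_\kappa(k,0)\le2$.

b) If $\kappa=1$, then $M_\kappa(k,\delta)\le3$ for every $\delta>0$.

c) For every $\kappa>0$ and $n>k$, two units of length $n$ satisfy (5) with $\delta=0$ for all $x$ and $t$ such that $x(t-i)=0$ for all $i\ge n$.

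*Proof:* In a) and b), take $n=k+1$. Let $c^\pm$ have entry $\pm a$ at index $k$ and zeros elsewhere, where $0<a\le1$. Then

$$F_j(c^\pm,u)=\kappa j+A_j\mp2au_{k+j}+a^2 .$$

In a), (4) gives $\kappa j+A_j-A_0\ge\kappa-1$ for $j\ge1$. In c), we have $u_i^2=1$ for $i\ge n$, and the same quantity is at least $\kappa$. In either case, choose $4a$ smaller than this positive bound. Then $0$ is the best shift for both templates, and

$$\Phi(c^-,u)-\Phi(c^+,u)=4au_k .$$

In b), add the zero template. By (4), $j+A_j-A_0\ge u_{k+j}^2$ for $j\ge1$. Hence $\Phi(0,u)=A_0$, and

$$y_\pm:=\Phi(0,u)+a^2-\Phi(c^\pm,u)=\max_{j\ge0}\{\pm2au_{k+j}-(j+A_j-A_0)\}.$$

Every term with $j\ge1$ is at most $a^2$, so $\max(y_\pm,a^2)=\max(\pm2au_k,a^2)$. The difference of these two maxima, divided by $2a$, is within $a/2$ of $u_k$. Take $a$ small. ■

Part c) includes every $t<n$, which is the finite-horizon setting of [1, Theorem 1]. It also includes the setting of [1, Corollary 3], where a window $W_{t,n-1}$ sets the input to zero outside $[t-n+1,t]$.

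The next theorem shows what happens without these restrictions. It allows each unit to have its own parameters.

*Theorem 2:* Let $0<\epsilon<1$. Consider $M\ge1$ PSM units, each of slope at most $1-\epsilon$, and let $n^*$ be their largest length. If

$$M<\frac{\exp(\epsilon^3k/16000)}{4(k+1)}, \tag{6}$$

then there are $x,y\in X$ and a time $t\le9k/8+n^*$ at which every unit has the same output on $x$ as on $y$, although $|x(t-k)-y(t-k)|=1$. In particular, the units do not recall lag $k$ with any tolerance below $1/2$.

The proof is given in the Appendix. The inputs remain at $1/2$ for a long time and then produce a random burst. Unless a template happens to correlate with the burst, it matches either the quiet past or a more recent segment better than any segment covering lag $k$.

The order $\epsilon^3k$ of the exponent cannot be improved.

*Theorem 3:* There is an absolute constant $k_0$ with the following property. If $k\ge k_0$ and $4\log(k+1)/(k+1)\le\kappa\le1$, then, with $\epsilon=1-\kappa$,

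$$M_\kappa(k,0)\le k^{16}\exp(8\epsilon^3k).$$

Near the threshold, the constant in the exponent can be found exactly.

*Theorem 4:* Let $k\to\infty$ and $\epsilon\to0^+$ in such a way that $\epsilon^3k/\log^2k\to\infty$. Then, uniformly for $0\le\delta<1/2$,

$$\log M_{1-\epsilon}(k,\delta)=\Big(\frac1{24}+o(1)\Big)\epsilon^3k .$$

Theorems 3 and 4 are also proved in the Appendix. Theorems 2 and 3 give the width of the transition directly.

*Corollary 1:* Let $0\le\delta<1/2$ and $\kappa_k\in[1/2,1]$. Then $M_{\kappa_k}(k,\delta)$ is bounded by a polynomial in $k$ for large $k$ if and only if $1-\kappa_k=O\big((\log k/k)^{1/3}\big)$.

The upper bound extends from delays to the maps considered in [1].

*Corollary 2:* Fix $\alpha,\beta,\gamma$ with $\kappa=1-\epsilon<1$. There is a constant $C(\kappa)$ such that, for every $k$, one bank of at most $C(\kappa)+k^{17}\exp(8\epsilon^3k)$ units has the following property. Let $f$ be any continuous, causal, time-invariant map on $X$ with

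$$|(f\circ x)(t)-(f\circ W_{t,k}\circ x)(t)|\le\delta\quad\text{for all }x,t.$$

Then a continuous function of the outputs approximates $f$ within $\delta$ for all time, with no window applied to the input.

*Proof:* By causality and time invariance, $(f\circ W_{t,k}\circ x)(t)$ is a fixed continuous function of $x(t),\dots,x(t-k)$. It is enough to recover these values. Theorem 3 recovers each lag from some $k_1=k_1(\kappa)$ onward.

For the remaining lags, use compactness to choose a finite set of templates of length $k_1$ with this property: every point of $[-1,1]^{k_1}$ is at squared distance less than $\kappa$ from $k_1+1$ affinely independent members. Since $\min(\Phi,\kappa)=\min(F_0,\kappa)$, the outputs reveal these distances. The distances determine $(u_0,\dots,u_{k_1-1})$. Continuity of the recovery follows as at the end of the proof of Lemma 1. ■

In summary, a bounded number of units recalls any given lag when $\kappa\ge1$. Polynomially many suffice within distance $O((\log k/k)^{1/3})$ below this value. Exponentially many are needed at every fixed $\kappa<1$.

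## IV. Examples

### A. Linear Examples

The $k$-step delay is a single element of the tapped delay line, the first linear complete memory in [1]. Theorem 2 therefore shows that one linear unit can require exponentially many PSM units to simulate.

For some complete memories, no number of units compensates for the absence of a window. An elementary example is

$$(b_j\circ x)(t)=x(t-j)-x(t-j-1),\qquad j\in Z_+ .$$

This family is complete, since summing over $j\ge i$ recovers $x(t-i)$. Yet every finite subfamily eventually vanishes on both of the constant inputs $0$ and $1$. It cannot approximate even the identity for all time with tolerance below $1/2$. By Corollary 2, PSM units do not have this defect. Their window can be removed, at the cost described above.

### B. Nonlinear Examples

The half-life of a stored match is $4\log2/(\kappa\gamma)$. The exponential regime thus begins when the half-life exceeds about $2.77/\gamma$ steps. For $\gamma=1$ the threshold is $\alpha=e^{-1/4}\approx0.779$. Two units with $\alpha=0.77$ compute any prescribed delay exactly, whereas with $\alpha=0.79$ the number of units grows exponentially with the delay.

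The same contrast appears within a finite horizon $0\le t<T$. Fix $\kappa<1$ and take $T=4k$. Two templates of length $T$ suffice by Theorem 1c), because they reach the zeros that precede the input. If the lengths are limited to $T/2$, Theorem 2 requires exponentially many units.

The range of the input also matters. On inputs with values in $\{0,1\}$, $A_j$ is constant, and the proof of Theorem 1c) gives exact recall with two units for every $\kappa$. The lower bounds use only the values $0$, $1/2$, and $1$. One additional input level accounts for the exponential cost.

## V. Discussion

Completeness of the PSM family does not depend on its parameters, but its efficiency does. The critical value has a simple interpretation. Moving a match one step into the past costs $\kappa$, while exchanging an extreme sample for a quiet one saves $1$ on average. When the saving exceeds the cost, a quiet stretch in the past can hide a later input.

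The proofs also explain the cubic law. A burst can extend about $\epsilon k$ steps beyond lag $k$ before the quiet past ceases to be the best match for long templates. To make lag $k$ visible, a template needs correlation about $\epsilon/2$ with this extension. A mean-zero template entry in $[-3,1]$ has variance at most $3$. The information required is consequently

$$\epsilon k\cdot\frac{(\epsilon/2)^2}{2\cdot3}=\frac{\epsilon^3k}{24}.$$

The constant $1/24$ is thus specific to the template range used in [1].

The results concern worst-case inputs and large lags. The explicit constants in Theorems 2 and 3 have not been optimized, and (6) is informative only for very large $k$. We have not determined the exact exponent at a fixed $\kappa<1$, nor the size of the feedforward stage in Theorems 3 and 4. The lower bounds also do not prevent PSM units from being efficient for tasks that require only the detection of a few known patterns.

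## Appendix

We use Hoeffding's inequality [11]. If the $Y_i$ are independent and $Y_i$ lies in an interval of length $b_i$, then for $z>0$

$$\Pr\Big\{\sum_i(Y_i-\mathbb EY_i)\ge z\Big\}\le\exp\Big(-2z^2\Big/\sum_ib_i^2\Big).$$

The same bound holds for the lower tail.

Both lower bounds use histories with $u_i=\pm1$ for $i<H$, with $u_i=0$ for $H\le i<H+n^*$, and with $u_i=-1$ thereafter. Such a history occurs at time $t=H+n^*-1$. For a unit of length $n\le n^*$ and a shift $j\le H$,

$$F_j=\|c\|^2+\kappa j+r_j-2Z_j,\qquad r_j=\min(n,H-j),\qquad Z_j=\sum_{i<r_j}c_iu_{j+i}. \tag{7}$$

Let $u'$ be $u$ with the sign of $u_k$ reversed. Shifts that do not cover $k$ have the same value of $F_j$ for $u$ and $u'$. Therefore *a unit has the same output on $u$ and $u'$ if, for both histories, no best shift covers $k$.*

*Proof of Theorem 2:* Condition (6) implies $k>16000$. Put $\ell=\lfloor\epsilon k/8\rfloor$ and $H=k+\ell+1$. Choose $u_i$ to be independent uniform signs for $4\ell+2\le i<H$. These lags include the *central block* $k-\ell,\dots,k+\ell$.

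Copy the central block to lags $0,\dots,2\ell$. Copy it again to lags $2\ell+1,\dots,4\ell+1$, this time reversing the middle sign. In both $u$ and $u'$, the central block now has an exact copy at smaller lags.

Each independent sign occurs at most three times. Hence $Z_j$ is a linear combination of independent signs whose squared coefficients sum to at most $27r_j$. If $r_j>\ell$, then $r_j>\epsilon k/8$ and

$$\Pr\{|Z_j|>\epsilon r_j/6\}\le2\exp(-\epsilon^2r_j/1944)\le2\exp(-\epsilon^3k/16000).$$

By (6) and a union bound, we can fix the signs so that

$$|Z_j|\le\epsilon r_j/6 \tag{8}$$

for every unit, for both histories, and for all $j\le k$ with $r_j>\ell$.

Fix a unit, either history, and a shift $j$ covering $k$. We show that $j$ is not a best shift. If the lags $j,\dots,j+n-1$ lie inside the central block, the corresponding segment of the copy is strictly better, because $\kappa>0$.

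Otherwise $r:=r_j>\ell$. Put $h=H-j-r$. Since $j$ covers $k$, we have $0\le h\le\ell$. By (7) and (8),

$$F_j-F_H\ge(1-\kappa)r-\kappa h-\epsilon r/3 .$$

The quantity $(1-\kappa)r-\kappa h$ is at least $\epsilon r/2$ in each of the following cases:

- $h=0$;
- $\kappa\le1/4$, since $h<r$;
- $r\ge k/4$, since then $h\le\epsilon k/8\le\epsilon r/2$.

In these cases $F_j>F_H$.

In the remaining case, $h>0$ forces $r=n$, and we have $n<k/4$ and $\kappa>1/4$. Thus $j>k-n>3n$ and $r_0=n>\ell$. It follows that

$$F_j-F_0=\kappa j-2Z_j+2Z_0>3n/4-2n/3>0 .$$

No best shift covers $k$, so all units agree on $u$ and $u'$. These histories occur at time $t=k+\ell+n^*\le9k/8+n^*$. ■

*Proof of Theorem 3:* For the upper bounds, all templates have length $n=k+1$. The shifts covering $k$ are then exactly those with $j<n$. Say that $c$ *exposes* $u\in U$ if

$$\min_{j\ge n}F_j(c,u)\ge1+\min_{j<n}F_j(c,u).$$

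We first prove two lemmas, which are used again for Theorem 4.

*Lemma 1:* Let $\kappa\ge1/n$. Let $\mathcal C$ be a random set of at most $B$ templates. Suppose that, for each $u\in U$, it contains a template exposing $u$ with probability at least $q>0$. Then $M_\kappa(k,0)\le Cn^7B/q$ for an absolute constant $C$, and $g$ can be taken continuous.

*Proof:* Put $J=16n^2$. All best shifts are at most $J$, so the outputs depend only on the first $J+n$ entries of $u$. Round these entries to a uniform grid of $64n+1$ points in $[-1,1]$, and set the later entries to zero. This gives a set of $N=(64n+1)^{J+n}$ sequences.

Take $\lfloor q^{-1}\log N\rfloor+1=O(n^3/q)$ independent copies of $\mathcal C$. By a union bound, some realization contains an exposing template for every one of the $N$ sequences. Fix such a realization.

Replace each of its templates $c$ by a set $G(c)\subset[-3,1]^n$ of $n^2(J+1)+1$ points. Choose them within $1/(64n)$ of $c$ in every coordinate, with any $n+1$ of them affinely independent. The resulting bank has $O(n^7B/q)$ units.

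Let $u\in U$, and let $c$ expose its rounded version. For $j\le J$, undoing the rounding and replacing $c$ by $c'\in G(c)$ changes $F_j$ by at most $8n\cdot2/(64n)=1/4$. Hence every best shift for $(c',u)$ is less than $n$.

Suppose that $\tilde u\in U$ gives the same outputs as $u$. For each $c'\in G(c)$ choose best shifts $j<n$ for $u$ and $\tilde\jmath\le J$ for $\tilde u$. Some pair $(j,\tilde\jmath)$ occurs for $n+1$ templates. The function

$$c'\mapsto F_j(c',u)-F_{\tilde\jmath}(c',\tilde u)$$

is affine and vanishes at $n+1$ affinely independent points, so it vanishes identically. Its linear part gives $u_{j+i}=\tilde u_{\tilde\jmath+i}$ for $i<n$. Its constant part then gives $j=\tilde\jmath$. Since $j$ covers $k$, we obtain $u_k=\tilde u_k$.

Thus $u_k$ is a function of the outputs. The output map is continuous on the compact cube $[-1,1]^{J+n}$, so it is a quotient map onto its image. The function is therefore continuous on that image, and it extends continuously by Tietze's theorem. ■

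*Lemma 2:* Let $\kappa=1-\epsilon\in(0,1]$. If the zero template does not expose $u$, then

$$A_{n-L}\le(\epsilon n+1)/\kappa+L\qquad(1\le L\le n).$$

*Proof:* There is a $j\ge n$ with $\kappa j+A_j<1+A_0\le n+1$. By (4),

$$\kappa A_n\le A_j+\kappa(j-n)<\epsilon n+1 .$$

Also by (4), $A_{n-L}\le A_n+L$. ■

To prove Theorem 3, let $\mathcal C=\{0,s\}$, where $s$ has the uniform distribution $P$ on $\{-1,1\}^n$. Fix a $u$ that the zero template does not expose. Set

$$(\rho,L)=\begin{cases}\big(\max(2\epsilon,n^{-1/3}),\ \lceil8\rho^{-2}\log n\rceil\big)&\text{if }\epsilon\le1/2,\\ (1,\ n)&\text{if }\epsilon>1/2,\end{cases}$$

and put $\sigma=\rho-\epsilon$. For large $n$ we have $L\le n$ and $\sigma L\ge2$. Let $j_0=n-L$ and $w_i=u_{j_0+i}$. Let $Q$ be the distribution under which the signs $s_i$ are independent with means $\rho w_i$.

For $d\ge L$ put $\Delta=\sum_{i<n}(w_i-w_{i+d})^2$. Expanding (2) and using (4),

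$$\mathbb E_Q\big[F_{j_0+d}(s,u)-F_{j_0}(s,u)\big]=\kappa d+(1-\rho)(A_{j_0+d}-A_{j_0})+\rho\Delta\ \ge\ \sigma d+\rho\Delta .$$

The random part of this difference is $2\sum_is_i(w_i-w_{i+d})$. If $\Delta=0$, the difference is deterministic and exceeds $1$. Otherwise, since $\sigma d\ge2$,

$$Q\{F_{j_0+d}-F_{j_0}<1\}\le\exp\Big(-\frac{(\sigma d/2+\rho\Delta)^2}{8\Delta}\Big)\le e^{-\lambda d},\qquad\lambda=\frac{\sigma\rho}4 .$$

The sum over $d\ge L$ is at most $2e^{-\lambda L}/\lambda$. If $\epsilon\le1/2$, then $\lambda\ge\rho^2/8$, and the sum is at most $16n^{-1/3}$. If $\epsilon>1/2$, then $\lambda=\kappa/4\ge(\log n)/n$, and the sum is at most $2/\log n$. For large $n$, the event $\mathcal E$ that $s$ exposes $u$ therefore has $Q(\mathcal E)\ge1/2$.

By the Cauchy–Schwarz inequality,

$$Q(\mathcal E)^2\le P(\mathcal E)\,\mathbb E_P\Big(\frac{dQ}{dP}\Big)^2=P(\mathcal E)\prod_{i<n}(1+\rho^2w_i^2)\le P(\mathcal E)\exp(\rho^2A_{j_0}).$$

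If $\epsilon\le1/2$, Lemma 2 gives

$$\rho^2A_{j_0}\le\rho^2(2\epsilon n+2+L)\le8\epsilon^3n+8\log n+4 .$$

If $\epsilon>1/2$, the final bound still holds, because $\rho^2A_{j_0}\le n\le8\epsilon^3n$. Lemma 1 now gives $M_\kappa(k,0)=O(n^{15}e^{8\epsilon^3n})$, which implies the theorem. ■

*Proof of Theorem 4:* Fix $0<\eta<1/10$. All estimates below hold sufficiently far along the limit in the theorem. We let $\eta\to0$ at the end.

*Lower bound.* Consider $M$ units of slope $\kappa=1-\epsilon$. Put $\ell=\lfloor(1-\eta)\epsilon k\rfloor$ and $H=k+\ell$. In (7), take independent signs with mean $0$ for $i<k$ and mean $\epsilon/6$ for $k\le i<H$. Write $\zeta_i=u_i-\mathbb Eu_i$.

Let $\mathcal T$ be the event that

$$\Big|\sum_{i\in I}\zeta_i\Big|\le3\sqrt{|I|\log k}$$

for every interval $I\subset[0,H)$. Hoeffding's inequality and a union bound give $\Pr(\mathcal T)=1-o(1)$.

Reversing $u_k$ changes each $F_j$ by at most $12$. Call a shift $j$ covering $k$ *bad* if $F_j(c,u)\le\Phi(c,u)+24$. A unit with no bad shift has the same output on $u$ and $u'$. We claim that, for each unit and each covering shift $j$,

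$$\Pr(\mathcal T\cap\{j\text{ is bad}\})\le\exp\big(-(1-\eta)^2\epsilon^2\ell/24\big). \tag{9}$$

Suppose first that $j+n\ge H$. Put $h=k-j$. Let $a$ be the mean of $c_h,\dots,c_{h+\ell-1}$, and put $b=1-a/3\ge2/3$. Define

$$Y=\sum_{i<h}(c_i+1)\zeta_{j+i}+\sum_{h\le i<h+\ell}(c_i-a)\zeta_{j+i}.$$

By (7),

$$F_j-F_H=\epsilon(h+\ell b)-2Y+2\sum_{j\le i<k}\zeta_i-2a\sum_{k\le i<H}\zeta_i .$$

On $\mathcal T$, the last two terms total at most $24\sqrt{(h+\ell)\log k}$ in absolute value. This is $o(\epsilon(h+\ell))$ uniformly in $h$, since $\epsilon^2\ell/\log k\to\infty$. So, on $\mathcal T$, a bad shift requires

$$2Y\ge(1-\eta)\epsilon(h+\ell b).$$

For $c_i\in[-3,1]$ we have $(c_i+1)^2\le4$, or equivalently $c_i^2\le3-2c_i$. The squared coefficients of $Y$ therefore sum to at most

$$4h+\ell(3-2a-a^2)\le4h+3\ell b^2\le\frac{3(h+\ell b)^2}{\ell},$$

where the last step uses $6b\ge4$. Hoeffding's inequality gives (9).

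Suppose next that $j+n<H$. If $j\ge\eta k/2$, use

$$F_j-F_0=\kappa j-2Z_j+2Z_0 .$$

If $j<\eta k/2$, use $n>k-j$ to obtain

$$F_j-F_H\ge\epsilon(k-j)-\ell-2Z_j .$$

In both cases, the terms not involving $Z_j$ or $Z_0$ total at least $\eta\epsilon k/2$. Moreover, $|\mathbb EZ_j|$ and $|\mathbb EZ_0|$ are at most $\epsilon\ell/2=o(\epsilon k)$. A bad shift thus requires $Z_j$ or $Z_0$ to deviate from its mean by at least $\eta\epsilon k/10$. This has probability at most

$$4\exp(-\eta^2\epsilon^2k/3600)\le\exp(-\epsilon^3k),$$

which proves (9).

There are at most $k+1$ covering shifts per unit. If $M(k+1)$ times the bound in (9) is at most $1/2$, some history has no bad shift for any unit. Recall with tolerance below $1/2$ is then impossible. Consequently

$$\log M_\kappa(k,\delta)\ge\Big(\frac{(1-\eta)^3}{24}-o(1)\Big)\epsilon^3k. \tag{10}$$

*Upper bound.* The argument for Theorem 3 needs a bias $\rho>\epsilon$. We reduce this to about $\epsilon/2$ by repeating the same random word within each template. Put

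$$L=\lceil\eta\epsilon n\rceil,\quad D=\lceil3\epsilon n\rceil,\quad\rho=\frac{(1+\eta)\epsilon}2,\quad R=\lceil64\eta^{-4}\rceil,\quad m=\lceil8R^2\log n\rceil .$$

Since $R$ is fixed, $RD<n$.

Under a distribution $P$, let $s_0,\dots,s_{D-1}$ be independent, each equal to $1$ with probability $3/4$ and to $-3$ otherwise. Consider tuples $\tau=(d_1,\dots,d_r)$ with $0\le r\le R$ and $1\le d_i\le D$. Form the template $c^\tau$ by concatenating the prefixes of $s$ of lengths $d_1,\dots,d_r$ and appending zeros to reach length $n$.

Let $\mathcal C$ consist of all averages of $m$ such templates, with repetition allowed. It contains the zero template, and

$$|\mathcal C|\le(D+1)^{Rm}=\exp(O(\log^2n)). \tag{11}$$

Fix a $u$ that the zero template does not expose. Put $j_0=n-L$, $w_i=u_{j_0+i}$, and $A=A_{j_0}$. Lemma 2 gives $A\le(1+2\eta)\epsilon n$. Let $\theta=6\sqrt{D\log n}$, which is $o(\epsilon^2n)$. Let $\mathcal E$ be the event that

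$$\Big|\sum_{i<d}(s_i-\rho w_i)w_{a+i}\Big|\le\theta\qquad\text{for all }1\le d\le D,\ 0\le a\le18n. \tag{12}$$

We first estimate $P(\mathcal E)$. Define $Q$ by $dQ/dP=\prod_{i<D}(1+\rho w_is_i/3)$. Under $P$, each $s_i$ has mean $0$ and variance $3$. Under $Q$, the $s_i$ are therefore independent with means $\rho w_i$. Each inequality in (12) fails with $Q$-probability at most $2n^{-9/2}$, so $Q(\mathcal E)=1-o(1)$.

For $|y|\le\rho$, the power series gives $(1+y)\log(1+y)\le y+(1+\rho)y^2/2$. Hence the relative entropy satisfies

$$\mathrm{KL}(Q\|P)\le(1+\rho)\rho^2A/6 .$$

The data processing inequality [8], applied to the indicator of $\mathcal E$, gives $\mathrm{KL}(Q\|P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$. Thus

$$\log\frac1{P(\mathcal E)}\le\Big(\frac{(1+\eta)^2(1+2\eta)}{24}+o(1)\Big)\epsilon^3n, \tag{13}$$

uniformly in $u$.

It remains to show that on $\mathcal E$ some member of $\mathcal C$ exposes $u$. Fix $s\in\mathcal E$ and write

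$$V_d(\tau)=\sum_{i<n}c^\tau_iw_{d+i}.$$

Applying (12) to each prefix in $c^\tau$ gives

$$|V_d(\tau)|\le R(\rho D+\theta)\le3R\epsilon^2n\qquad(0\le d\le17n). \tag{14}$$

When $d=0$, the prefixes face disjoint segments of $w$ whose squared norms total at most $A$. The Cauchy–Schwarz inequality then gives the better bound

$$|V_0(\tau)|\le\rho\sqrt R\,A+R\theta\le\sqrt R\,\epsilon^2n. \tag{15}$$

Let $d\tau$ denote $\tau$ with $d$ inserted at the front. If $\tau$ has fewer than $R$ entries and $1\le d\le D$, then

$$V_0(d\tau)=\sum_{i<d}s_iw_i+V_d(\tau). \tag{16}$$

Consider the finite zero-sum game in which the maximizer chooses such a $\tau$, the minimizer chooses such a $d$, and the payoff is

$$\pi(\tau,d)=V_0(\tau)-V_0(d\tau).$$

Let $\mu$ be any mixed strategy of the minimizer. The maximizer can choose $r$ uniformly from $\{0,\dots,R-1\}$ and then draw the $r$ entries of $\tau$ independently from $\mu$. Let $\bar V_r$ be the mean of $V_0$ on tuples of $r$ such entries. By (15), the expected payoff is

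$$\frac1R\sum_{r<R}(\bar V_r-\bar V_{r+1})=-\frac{\bar V_R}R\ge-\frac{\epsilon^2n}{\sqrt R}.$$

By the minimax theorem, a single distribution on tuples achieves this bound against every $d$.

Draw $m$ tuples independently from that distribution. By (15), $|\pi|\le2\sqrt R\,\epsilon^2n$. For each $d$, the sample mean falls more than $\epsilon^2n/\sqrt R$ below its expectation with probability at most $\exp(-m/(8R^2))\le1/n$. Since $D<n$, some sample has mean payoff at least $-2\epsilon^2n/\sqrt R$ against every $d$.

Let $c\in\mathcal C$ be the average of the templates in this sample, and put $S_d=\sum_{i<d}w_i^2\le d$. By (16) and (12),

$$\sum_{i<n}c_i(w_i-w_{d+i})\ge\rho S_d-\theta-\frac{2\epsilon^2n}{\sqrt R}\qquad(1\le d\le D). \tag{17}$$

The shifts $j\ge n$ are those of the form $j_0+d$ with $d\ge L$. For these,

$$F_{j_0+d}-F_{j_0}=\kappa d+A_{j_0+d}-A+2\sum_{i<n}c_i(w_i-w_{d+i}).$$

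If $L\le d\le D$, then (4) and (17) show that this is at least

$$\kappa d-(1-2\rho)S_d-2\theta-\frac{4\epsilon^2n}{\sqrt R}\ \ge\ \eta\epsilon L-2\theta-\frac{\eta^2\epsilon^2n}2\ \ge\ 1 .$$

If $D<d\le17n$, then by (14) it is at least $\kappa D-A-12R\epsilon^2n\ge1$. If $d>17n$, it is at least $17\kappa n-16n\ge1$, because $F_{j_0}\le\kappa j_0+16n$. Thus $c$ exposes $u$.

Lemma 1, (11), and (13), together with $\log^2n=o(\epsilon^3n)$, now give

$$\log M_\kappa(k,0)\le\Big(\frac{(1+\eta)^2(1+2\eta)}{24}+o(1)\Big)\epsilon^3k .$$

Since $M_\kappa(k,\delta)\le M_\kappa(k,0)$, combining this with (10) and letting $\eta\to0$ completes the proof. ■
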